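# Learning One-Parent Bayesian Networks: The Cost of Scoring One Network per Equivalence Class

Claude

*Autonomous unpublished manuscript*

## Abstract

The BDe metric allows only one equivalent sample size. To remove this restriction, Heckerman, Geiger, and Chickering proposed scoring one designated network from each equivalence class. We examine the proposal for networks with at most one parent per variable, where search is otherwise easy. We assume finitely many equally frequent variable types, modular and globally independent parameter priors with positive continuous densities, and a fixed prior penalty per edge. We prove a dichotomy. Either the metric is already score equivalent, or, for *every* data-independent rule of designation, no randomized polynomial-time algorithm finds a class whose posterior probability is within a factor $e^{\varepsilon n}$ of the best, unless NP = RP. Here, $n$ is the number of variables and $\varepsilon>0$ depends only on the metric. For Dirichlet metrics with rational parameters that are not score equivalent, posterior sampling and approximate normalization are also hard.

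## 1 Introduction

A metric for learning Bayesian networks should express what the user knows, and it should permit an efficient search. Heckerman, Geiger, and Chickering (1994), herein HGC, derived the BDe metric from the requirement that equivalent structures receive equal scores. With this metric, the user's confidence about the whole domain is a single number, the equivalent sample size.

In their Section 8, HGC observe that a user may know some variables better than others. They list three things that one might give up to accommodate such a user: score equivalence, Dirichlet priors, and the scoring of every structure. They favor the third. One takes a metric with variable-dependent sample sizes, designates one structure in each equivalence class, and gives the class the score of that structure. HGC suggest designating by means of a variable ordering. Geiger and Heckerman (1997) later showed that the second option is unavailable under parameter independence. The third was proposed again by Geiger and Heckerman (2002).

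In this paper, we show that the third option has a computational cost that no choice of representatives avoids. We consider structures in which each variable has at most one parent. Among these, the best structure can be found in polynomial time whether or not the metric is score equivalent. Under the assumptions of Section 3, we show that designation makes the problem hard for every metric that is not already score equivalent. Binary variables with two different sample sizes suffice.

The main difficulty is that the rule of designation is arbitrary. It may use all of the user's assessments, orient one part of a network according to another part, or average over several members of a class. It need not even be computable. Our proof uses only the fact that the rule does not see the data.

## 2 Branchings and Notation

Consider a domain $U_n$ of $n$ discrete variables. Each variable has a *type* from a fixed finite set, and a variable of type $a$ has $r_a\ge2$ states. Variables of the same type will share their priors. Types are assigned to the variables in rotation, so that they are equally frequent up to rounding.

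A *branching* is a network structure in which each variable has at most one parent. Two structures are equivalent if and only if they have the same edges and v-structures (Verma and Pearl, 1990). The equivalence class of a branching is therefore described by an undirected forest $F$. We obtain its members by choosing one root in each tree of $F$, and we write $[F]$ for the set of members.

A *table* for variables $u$ and $v$ is a joint distribution $\theta=(\theta_{jk})$ with rows indexed by the states of $u$. We write $\mu$ and $\nu$ for its margins, $I(\theta)$ for its mutual information, and $\mu\otimes\nu$ for the product table. A distribution is *dyadic* if its entries are positive rationals whose denominators are powers of two. Logarithms are natural.

## 3 Metrics for Branchings: Previous Work

We make three assumptions.

**Assumption 1 (Complete Data)** *The database $D$ is a complete multinomial sample of $m$ cases.*

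**Assumption 2 (Global Independence and Modularity)** *In every branching, the parameters of different variables are independent. The parameters of a root of type $a$ have density $\rho_a$. Those of a variable of type $b$ with a parent of type $a$ have density $\rho_{b|a}$. These densities are positive and continuous on the interiors of their parameter spaces.*

**Assumption 3 (Priors for Classes)** *The prior probability of a class $F$ is proportional to $\kappa^{|F|}$, where $|F|$ is the number of edges and $0<\kappa\le1$ is fixed.*

Assumption 3 is HGC's structure prior for a prior network without arcs. By a *metric* we mean a fixed choice of the types, the densities, and $\kappa$. The metric is *locally independent* if the rows of each conditional table are independent. It is a *BD metric* if, in addition, all root and row densities are Dirichlet.

Let $p(D_v)$ be the marginal likelihood of the observations of $v$ when $v$ is a root. Define

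$$w(u\to v)=\log\frac{\kappa\;p(D_{uv}\mid u\to v)}{p(D_u)\,p(D_v)},\qquad w(G)=\sum_{u\to v\in G}w(u\to v).\tag{1}$$

For $G\in[F]$, we then have $\kappa^{|F|}p(D\mid G)=e^{w(G)}\prod_v p(D_v)$.

If $u$ and $v$ have types $a$ and $b$, the structure $u\to v$ gives their table the density

$$\rho_{a\to b}(\theta)=\rho_a(\mu)\;\rho_{b|a}\big((\theta_{jk}/\mu_j)_{jk}\big)\prod_j\mu_j^{-(r_b-1)}.$$

We measure the disagreement between the two directions by

$$\Delta_{ab}(\theta)=\log\rho_{a\to b}(\theta)-\log\rho_{b\to a}(\theta^{T}).\tag{2}$$

Note that $\Delta_{ba}(\theta^T)=-\Delta_{ab}(\theta)$. We call the metric *balanced* if $\Delta_{ab}\equiv0$ for all types $a$ and $b$, including $a=b$. The numbers $p(D_{uv}\mid u\to v)$ are the moments of $\rho_{a\to b}$, and moments determine a distribution on a simplex. Hence a metric is balanced if and only if it always gives equivalent branchings equal scores.

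As an example, give a binary variable with sample size $N'$ the root prior $\mathrm{Beta}(N'/2,N'/2)$ and the row priors $\mathrm{Beta}(N'/4,N'/4)$. Let types $a$ and $b$ have sample sizes 8 and 4. At the uniform table, $\rho_{a\to b}=140/16$ and $\rho_{b\to a}=216/16$. This metric is unbalanced.

For a balanced metric, the best class is a maximum-weight forest (Chow and Liu, 1968; Heckerman et al., 1995; Hemmecke et al., 2010). Its posterior can be sampled approximately in polynomial time (Anari et al., 2021). Meilă and Jaakkola (2000) show how to average exactly over spanning trees. For any metric, the algorithm of Edmonds (1967) finds the best *branching*, as Heckerman et al. (1995) point out.

The closest hardness results change the set of models. Chickering (1996) allows two parents, Dasgupta (1999) considers polytrees, and Meek (2001) requires a path. We keep exactly the models represented by branchings, and change only the way their priors are assigned. Geiger and Heckerman (2002) note that deriving priors for representatives may require difficult integrals. The obstacle we identify remains when every weight has a closed form.

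## 4 Designation Rules

A *designation rule* assigns a number $\lambda(G)\ge0$ to every branching on every $U_n$, independently of the database, such that $\sum_{G\in[F]}\lambda(G)=1$ for every forest $F$. The parameter prior of the class $F$ is the corresponding mixture of the priors of its members. HGC's proposal is the case in which $\lambda$ takes only the values 0 and 1.

The posterior probability of $F$ is $S(F)/Z$, where

$$S(F)=\sum_{G\in[F]}\lambda(G)\,e^{w(G)},\qquad Z=\sum_FS(F).\tag{3}$$

In the following statements, the metric and the rule are fixed, and the input is a database on $U_n$.

**Theorem 1 (Dichotomy)** *Suppose Assumptions 1 through 3 hold.*

*(a) If the metric is balanced, then $S$ does not depend on the rule, and a best class can be found from the weights by one maximum-weight forest computation.*

*(b) If the metric is unbalanced, there is an $\varepsilon>0$ such that the following holds for every designation rule. Unless NP = RP, no randomized polynomial-time algorithm finds, with probability at least $2/3$, a forest $F$ with $S(F)\ge e^{-\varepsilon n}\max_{F'}S(F')$.*

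**Theorem 2 (Sampling and Normalization)** *Suppose, in addition, that the metric is an unbalanced BD metric whose exponents and $\kappa$ are rational. There is an $\varepsilon>0$ such that, for every designation rule, unless NP = RP, no randomized polynomial-time algorithm does either of the following:*

*(a) samples from a distribution within total variation distance $1/2$ of the posterior;*

*(b) estimates $Z$ within a factor $e^{\varepsilon n}$ with probability at least $2/3$.*

Theorem 1 shows that a demand for efficient search brings back the restriction that designation was meant to remove.

**Corollary 1** *Suppose Assumptions 1 through 3 hold, the metric is locally independent, and NP ≠ RP. If a best class can be found in polynomial time under some designation rule, then the metric is a BD metric with one equivalent sample size for all variables.*

**Proof.** By Theorem 1, the metric is balanced. Geiger and Heckerman (1997) prove that a random table with a positive density is Dirichlet if its row margin and conditional rows are mutually independent, and the same holds for columns. Thus every $\rho_{a\to b}$ is Dirichlet. Its exponents are those of $\rho_{b|a}$, and their row and column sums are the exponents of $\rho_a$ and $\rho_b$. All of these sets of exponents have the same total. ∎

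We prove the theorems in Sections 5 through 8. The idea is as follows. An unbalanced metric can be made to pay a bonus when a tree is rooted at certain variables. We build a small tree in which almost every root earns the bonus. When we attach it to a second tree, it becomes one of many isomorphic branches, and the other branches earn nothing. After the variables are renamed at random, a rule can rarely miss the bonus in the first situation, and can rarely find it in the second. Every rule therefore imposes a fixed charge for using the small tree. Such charges encode a covering problem.

## 5 A Graph That Hides Its Best Roots

We use the following consequence of Papadimitriou and Yannakakis (1991) and Arora et al. (1998). There are an integer $d\ge1$ and a rational $\gamma>0$ for which this problem is NP-hard. We are given an integer $k$ and a graph $Q=(V,E)$ with $g$ vertices and maximum degree at most $d$. We must distinguish $\tau\le k$ from $\tau\ge k+\gamma g$, where $\tau$ is the size of a smallest vertex cover. We may assume throughout that $g$ is sufficiently large.

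The construction depends on two types $a$ and $b$, possibly equal, and a *bonus* $M>0$. We choose them in Section 7, from the metric alone. Set

$$L=\frac{M}{2d},\qquad \beta=\max\Big\{1,\frac{d+20}{\gamma L}\Big\},\qquad K=\lceil e^{\beta M}\rceil.\tag{4}$$

A *spider* is a tree with a center and $K$ legs. Each leg is a path from the center through a *knee* to a *foot*, and the edge from knee to foot is a *shin*. One foot is called the *port*. Centers and knees have type $a$. All other vertices of the construction have type $b$.

We define trees $T_1,\dots,T_{2d}$, each with a vertex called its *top*, together with *branches* $B_J$:

- For $J\subseteq\{1,\dots,2d\}$, the branch $B_J$ consists of a spider and one copy of $T_j$ for each $j\in J$. The top of each copy is joined to the port of the spider.
- The tree $T_i$ consists of a new top and $K$ copies of $B_J$ for every $J\subseteq\{1,\dots,i-1\}$. The port of each copy is joined to the new top.

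The recursion is well founded, because $T_i$ uses only trees $T_j$ with $j<i$.

Color the edges of $Q$ greedily with $1,\dots,2d$ so that adjacent edges have different colors. The graph $H$ contains:

- a *hub* $h$;
- for each $z\in V$, a spider with port $p_z$;
- for each $f\in E$, a copy of $T_i$ with top $y_f$, where $i$ is the color of $f$.

The edges inside these trees are *rigid*. The remaining edges of $H$ are *free*: they are $hp_z$ for each $z$, and $p_zy_f$ whenever $z$ is an endpoint of $f$. We call the vertices $p_z$ and $y_f$, and the spiders of the $p_z$, *real*.

The graph $H$ has $O(g)$ vertices. Thus, for a constant integer $C$ and $n=Cg$, we can identify its vertices with distinct variables of $U_n$ of the correct types. We add the other variables to $H$ as isolated vertices. Set $\eta=1/(\beta C)$, so that $\beta\eta n=g$.

A variable is *high* if it lies in a real spider and is not its port, and is *low* otherwise. Let $\varphi(v)=M$ for high variables and $\varphi(v)=0$ for low ones. Let $\Phi=\sum_v\varphi(v)$.

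We say that the weights $w$ *fit* $H$ if there are numbers $\omega(e)$, one for each unordered pair of variables, with the following properties:

1. $\omega(hp_z)=M-L$ and $\omega(p_zy_f)=L$ on the free edges.
2. $\omega(e)\ge3\log n$ on rigid edges, and $\omega(e)=-3\log n$ on pairs outside $H$.
3. $w(u\to v)\le\omega(uv)-\varphi(v)+\eta$ for all $u\neq v$.
4. $w(u\to v)\ge\omega(uv)-\varphi(v)-\eta$ whenever $uv$ is an edge of $H$.

Write $\omega(F)=\sum_{e\in F}\omega(e)$. Every variable other than a root has one incoming arc. Hence, for $G\in[F]$,

$$w(G)\le\omega(F)-\Phi+\sum_{v\text{ a root of }G}\varphi(v)+\eta n.\tag{5}$$

If $F\subseteq H$, the reverse inequality holds with $-\eta n$ in place of $\eta n$.

## 6 Scores and Vertex Covers

In this section, we fix any rule and any database whose weights fit $H$. Let $\sigma$ be a uniformly random type-preserving permutation of $U_n$, and move the column of each variable $v$ to $\sigma(v)$. Priors depend only on types, so the score of the forest $\sigma F$ on the permuted database is

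$$S_\sigma(F)=\sum_{G\in[F]}\lambda(\sigma G)\,e^{w(G)}.$$

**Lemma 1 (Symmetry)** *Let $\Gamma$ be a group of type-preserving automorphisms of $F$, and let $Y$ be a real function on $[F]$. Then*

$$\mathbb E_\sigma\sum_{G\in[F]}\lambda(\sigma G)\,Y(G)\le\max_{G\in[F]}\frac1{|\Gamma|}\sum_{\pi\in\Gamma}Y(\pi G).$$

**Proof.** The function $\bar\lambda(G)=\mathbb E_\sigma\lambda(\sigma G)$ is a probability distribution on $[F]$. It is invariant under $\Gamma$, because $\sigma\pi$ has the same distribution as $\sigma$. Thus $Y$ and its average over $\Gamma$ have the same expectation under $\bar\lambda$. ∎

For any forest $F$, let $F^\circ$ consist of all rigid edges and the free edges of $F$. Each tree of rigid edges meets the free edges in at most one vertex. A cycle in $F^\circ$ would therefore consist of free edges and lie in $F$. So $F^\circ$ is a forest.

Let $V(F)$ be the set of $z$ for which $p_z$ is connected to the hub in $F^\circ$. Define

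$$c(F)=|V(F)|+\#\{f\in E: f\text{ has no endpoint in }V(F)\}.$$

Adding to $V(F)$ one endpoint of each uncovered edge gives a vertex cover. Hence $c(F)\ge\tau$.

Call a tree of $F^\circ$ *masked* if it contains exactly one real port, at least one real top, and not the hub. Call it *exposed* if it contains a real port and is not masked. Let $N(F)$ be the number of exposed trees, and set

$$A=\sum_{e\text{ rigid}}\omega(e)-\Phi+gM+L|E|.$$

**Lemma 2** *For every forest $F$, we have $\omega(F^\circ)-\Phi+MN(F)\le A+M-Lc(F)$.*

**Proof.** Let the *value* of a tree of $F^\circ$ be the weight of its free edges, plus $M$ if it is exposed. Consider a tree with $s$ real ports and $t$ real tops.

Suppose the tree contains the hub. It has $s+t$ free edges, of which at most $s$ meet the hub. Because $M-L\ge L$, its value is at most $s(M-L)+tL+M$. Here $s=|V(F)|$, and each of the $t$ tops corresponds to an edge covered by $V(F)$. Thus $t-s\le|E|-c(F)$, and the value is at most $sM+M+L(|E|-c(F))$.

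Suppose the tree does not contain the hub. Its free edges weigh at most $sdL=sM/2$. If $s\ge2$, its value is at most $sM/2+M\le sM$. If it is masked, its value is at most $M/2$. If $s=1$ and $t=0$, its value is $M$. If $s=0$, its value is 0. In each case, the value is at most $sM$.

The numbers $s$ add up to $g$, so the lemma follows by summing over trees. ∎

We can now bound the total score of the forests that yield large covers.

**Lemma 3** *For each real number $c$, with probability at least $0.9$,*

$$\sum_{F:\,c(F)\ge c}S_\sigma(F)^\beta\le\exp\{\beta(A-Lc)+(d+4)g\}.$$

**Proof.** Fix $F$, and let $\delta$ be the number of edges in the symmetric difference $F\triangle F^\circ$. These edges are the rigid edges missing from $F$ and the edges of $F$ outside $H$. Thus $\omega(F)\le\omega(F^\circ)-3\delta\log n$. By Jensen's inequality and Equation 5,

$$S_\sigma(F)^\beta\le n^{-3\delta}\,e^{\beta(\omega(F^\circ)-\Phi)+g}\sum_{G\in[F]}\lambda(\sigma G)\prod_{v\text{ a root of }G}e^{\beta\varphi(v)}.\tag{6}$$

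Consider a masked tree of $F^\circ$ that is also a tree of $F$. Let $p_z$ be its real port. All of its real tops are adjacent to $p_z$, and so have distinct colors. Let $y_f$ have the largest color $i$, and let $J\subseteq\{1,\dots,i-1\}$ be the set of the other colors.

Deleting the edge $p_zy_f$ leaves a copy of $B_J$ on the side of $p_z$. This copy contains all the high variables of the tree. By the definition of $T_i$, another $K$ copies of $B_J$ hang from $y_f$. A cyclic group of $K+1$ type-preserving automorphisms permutes these copies and fixes everything else. At most one element of this group sends any given vertex of the tree to a high variable. Therefore, wherever the tree is rooted, the group average of $e^{\beta\varphi(\mathrm{root})}$ is at most $1+e^{\beta M}/(K+1)\le2$.

Apply Lemma 1 to Equation 6, with $\Gamma$ the product of these cyclic groups. The average over $\Gamma$ factors over the trees of $F$:

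- There are at most $g$ masked trees common to $F$ and $F^\circ$. Each contributes at most 2.
- There are at most $N(F)$ exposed trees common to both. Each contributes at most $e^{\beta M}$.
- Any other common tree has no high variable, and contributes 1.
- Any remaining tree of $F$ contains an endpoint of an edge of $F\triangle F^\circ$. There are at most $2\delta$ such trees, and each contributes at most $e^{\beta M}$.

Using Lemma 2, we obtain

$$\mathbb E_\sigma S_\sigma(F)^\beta\le\exp\{\beta(A+M-Lc(F))+2g\}\,\big(e^{2\beta M}n^{-3}\big)^{\delta}.$$

A forest $F$ is determined by its free edges and by $F\triangle F^\circ$. There are at most $2^{(d+1)g}$ sets of free edges. The sum of the last factor over all possible sets $F\triangle F^\circ$ is at most $(1+e^{2\beta M}n^{-3})^{n^2}\le2$ for large $g$. The sum in the lemma thus has expectation at most

$$2e^{\beta M}\exp\{\beta(A-Lc)+(d+3)g\}.$$

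Markov's inequality completes the proof, because $20e^{\beta M}\le e^g$ for large $g$. ∎

In the other direction, a smallest cover yields a forest with a high score.

**Lemma 4** *With probability at least $0.9$,*

$$\max_F S_\sigma(F)^\beta\ge\exp\{\beta(A-L\tau)-11g\}.$$

**Proof.** Let $V^*$ be a smallest vertex cover. Let $F^*$ consist of the rigid edges, the edges $hp_z$ with $z\in V^*$, and one edge $p_zy_f$ with $z\in V^*$ for each $f\in E$. This graph is a forest, and $g-\tau$ of its trees are real spiders.

For $G\in[F^*]$, let $X(G)$ count those of the $g-\tau$ spiders that are rooted at their ports. The others have high roots. The reverse of Equation 5 gives

$$w(G)\ge A-L\tau-MX(G)-\eta n.$$

Let $X_\sigma=\sum_G\lambda(\sigma G)X(G)$. Apply Lemma 1 with the group that rotates the $K$ legs of each of these spiders. We obtain $\mathbb E_\sigma X_\sigma\le g/K$, so $X_\sigma\le10g/K$ with probability at least $0.9$. In that event, the concavity of the logarithm and the inequality $\beta M\le K$ give

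$$\beta\log S_\sigma(F^*)\ge\beta(A-L\tau)-\beta MX_\sigma-g\ge\beta(A-L\tau)-11g.\qquad∎$$

## 7 The Database

It remains to obtain weights that fit $H$ from actual cases. We first record a standard large-sample expansion, including its constant term.

**Lemma 5** *Let $u$ and $v$ have types $a$ and $b$ and empirical table $\theta$, and let $\ell=(r_a-1)(r_b-1)$. As $m\to\infty$, uniformly over any compact set of positive tables,*

$$w(u\to v)=mI(\theta)-\frac\ell2\log m+\psi_{ab}(\theta)+o(1),\tag{7}$$

*where $\psi_{ab}$ is continuous and $\psi_{ab}(\theta)-\psi_{ba}(\theta^T)=\Delta_{ab}(\theta)$.*

**Proof.** Let $\rho$ be a positive continuous density on an open simplex with $r$ cells. The marginal likelihood of a sequence with counts $m\theta_i$ is

$$\frac{\prod_i(m\theta_i)!}{(m+r-1)!}\;\mathbb E\,\rho(\Theta),\qquad\Theta\sim\mathrm{Dirichlet}(m\theta_1+1,\dots,m\theta_r+1).$$

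By Stirling's formula, the first factor is $(1+o(1))(2\pi/m)^{(r-1)/2}\prod_i\theta_i^{m\theta_i+1/2}$. The density of $\Theta$ at $\vartheta$ is therefore $O(m^{(r-1)/2})\,e^{-m\,\mathrm{KL}(\theta\|\vartheta)}$. By Pinsker's inequality, it tends to zero uniformly outside any ball of fixed radius about $\theta$. Because $\rho$ is integrable and continuous, $\mathbb E\rho(\Theta)=\rho(\theta)+o(1)$, uniformly on compact sets.

Apply this estimate to $\rho_{a\to b}$, $\rho_a$, and $\rho_b$ in Equation 1. Apart from $\log\rho_{a\to b}(\theta)$, the resulting expression is symmetric in the two variables. ∎

**Lemma 6** *For every unbalanced metric, we can choose $a$, $b$, and $M>0$ so that a database of $O(n^8)$ cases whose weights fit $H$ is computable from $Q$ in polynomial time. For a BD metric, we can choose $M$ above any prescribed bound.*

**Proof.** We proceed in four steps.

*Step 1: base tables.* We give each variable a dyadic margin. We also give each edge $e=uv$ of $H$ a dyadic *base table* $\theta_e$ with these margins, such that

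$$|\Delta(\theta_e)-(\varphi(u)-\varphi(v))|\le\eta/4.\tag{8}$$

Here $\Delta$ is taken for the types of $u$ and $v$. All margins and tables will come from a finite list that does not depend on $Q$, and only shins may have base tables that are not products.

*Case A: $\Delta_{aa}(\mu\otimes\nu)\ne0$ for some type $a$ and positive $\mu,\nu$.* By continuity and antisymmetry, we may take $\mu$ and $\nu$ dyadic with $M=\Delta_{aa}(\mu\otimes\nu)>0$. Set $b=a$. Give high variables the margin $\mu$, give low variables of type $a$ the margin $\nu$, and use product tables on all edges. Equation 8 holds because $\Delta_{aa}$ vanishes on symmetric tables.

*Case B: every $\Delta_{aa}$ vanishes on all product tables.* Choose $a$ and $b$ with $\Delta_{ab}\not\equiv0$. Both densities in Equation 2 integrate to one, so $\Delta_{ab}$ takes both signs and has a zero. Choose a dyadic $\theta^1$ with $M=\Delta_{ab}(\theta^1)>0$. This choice determines $\eta$. Then choose a dyadic $\theta^0$ with $|\Delta_{ab}(\theta^0)|\le\eta/4$.

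Use $\theta^1$ on the shins at real ports and $\theta^0$ on all other shins, with rows indexed by the knee. The shins form a matching, so these tables assign margins without conflict. Use product tables on the remaining edges. Each remaining edge joins variables of the same type, and only the shins at real ports join a high variable to a low one. Thus Equation 8 holds.

In both cases, any variable not yet given a margin receives a fixed dyadic margin for its type.

*Step 2: large bonuses.* For a BD metric, $\Delta_{ab}$ is a constant plus a linear combination of the functions $\log\theta_{jk}$, $\log\mu_j$, and $\log\nu_k$. Such a function is unbounded unless it is constant. Indeed, if some $\log\theta_{jk}$ has a nonzero coefficient, let that cell alone tend to zero. Otherwise, let one entry of one margin tend to zero along product tables.

In Case B, $\Delta_{ab}$ is not constant, and so is unbounded. In Case A, the restriction of $\Delta_{aa}$ to product tables is not constant and involves only logarithms of margins, so it is unbounded as well. Exchanging the two variables if necessary, we can make $M$ arbitrarily large in either case.

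*Step 3: blocks of cases.* Let $P$ be the least power of two with $P\ge n$. Suppose we are given a matching and, on each matched pair, a table with the assigned margins whose entries are multiples of $1/P$. We construct a *block* of $P^2$ cases in which matched pairs have their given tables and all other pairs have product tables.

We use the familiar pairwise independent sample space (Joffe, 1974). Regard each matched pair and each unmatched variable as a unit. Give the units distinct elements $\zeta$ of the field with $P$ elements. For each unit, fix a map from the field to its states that carries the uniform distribution to the required one. In the case indexed by field elements $(\xi_1,\xi_2)$, the unit takes the image of $\xi_1+\zeta\xi_2$. For distinct $\zeta$ and $\zeta'$, the pair $(\xi_1+\zeta\xi_2,\;\xi_1+\zeta'\xi_2)$ takes each value once, which gives the required tables. For large $n$, this construction applies to any fixed finite list of dyadic margins and tables.

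Call an edge of $H$ *weak* if its base table is a product. For each weak edge, fix a dyadic table $\theta'_e\ne\theta_e$ with the same margins, depending only on $\theta_e$. It suffices to add a small dyadic multiple of $\left(\begin{smallmatrix}1&-1\\-1&1\end{smallmatrix}\right)$ to one corner of $\theta_e$.

The database has $R=n^6$ blocks, so that $n^8\le m\le4n^8$. For each weak edge $e$, a number $k_e$ of these blocks use the matching $\{e\}$ with table $\theta'_e$. All other blocks use the matching of all shins with their base tables.

*Step 4: choosing $k_e$.* The empirical table of a weak edge is $\theta_e+x(\theta'_e-\theta_e)$, where $x=k_e/R$. Its mutual information is $\chi_ex^2+O(x^3)$, where

$$\chi_e=\frac12\sum_{j,k}\frac{(\theta'_{e,jk}-\theta_{e,jk})^2}{\theta_{e,jk}}$$

is a positive rational. Set $\omega(e)=3\log n$ on weak rigid edges. The free edges are all weak, and their values are prescribed. For each weak edge, fix a direction $u\to v$ and define $x_e>0$ by

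$$m\chi_ex_e^2=\frac\ell2\log m-\psi(\theta_e)+\omega(e)-\varphi(v).$$

The right side is positive for large $n$. Apart from multiples of $\log m$ and $\log n$, it is one of finitely many real constants. We replace each of these by a fixed rational within $\eta/4$. We then compute an integer $k_e$ within 1 of $Rx_e$.

We have $x_e=\Theta(n^{-4}\sqrt{\log n})$. Consequently, the cubic term and the rounding change $mI$ by $O(mx_e^3+mx_e/R)=o(1)$. Also, $\sum_ek_e=o(R)$. Thus there are enough blocks, and the empirical table of every edge tends uniformly to its base table.

By Lemma 5, for large $n$, each weak edge satisfies

$$|w(u\to v)-\omega(e)+\varphi(v)|\le\eta/2\tag{9}$$

in its chosen direction. For a shin that is not weak, choose a direction and define $\omega(e)=w(u\to v)+\varphi(v)$. Equation 9 then holds trivially. Moreover, $\omega(e)\ge3\log n$, because the mutual information is bounded away from zero.

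For the opposite direction of any edge, Lemma 5 gives $w(v\to u)=w(u\to v)-\Delta(\theta_e)+o(1)$. By Equations 8 and 9, this weight is within $\eta$ of $\omega(e)-\varphi(u)$.

Finally, a pair outside $H$ has a product table in every block. Its weight in either direction is at most $-4\log n+O(1)$, which is below $-3\log n-M$ for large $n$. The weights therefore fit $H$. ∎

## 8 Proofs of the Theorems

**Proof of Theorem 1.** If the metric is balanced, then $w(u\to v)=w(v\to u)$. Thus $\log S(F)$ is a sum of edge weights under any rule, which proves (a).

For (b), construct the database of Lemma 6 from $Q$ and permute it by a random $\sigma$. Call $F$ *poor* if $c(F)\ge\tau+\gamma g$. By Equation 4, $\beta L\gamma\ge d+20$. Hence Lemmas 3 and 4 give, with probability at least $0.8$,

$$\sum_{F\text{ poor}}S_\sigma(F)^\beta\le e^{-5g}\max_FS_\sigma(F)^\beta.\tag{10}$$

Set $\varepsilon=\eta$, so that $\beta\varepsilon n=g$. This constant does not depend on the rule. When Equation 10 holds, no forest whose score is within a factor $e^{\varepsilon n}$ of the best is poor.

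Run the supposed algorithm, and apply $\sigma^{-1}$ to its output to obtain $F$. Accept if $c(F)<k+\gamma g$. If $\tau\ge k+\gamma g$, we never accept, because $c(F)\ge\tau$. If $\tau\le k$, we accept with probability at least $0.8\cdot2/3>1/2$. Hence NP = RP. Note that the reduction never evaluates $\lambda$. ∎

**Proof of Theorem 2.** By Lemma 6, we may take $M\ge2d(d+20)/\gamma$. Then $\beta=1$. Again set $\varepsilon=\eta$, so that $\varepsilon n=g$.

For (a), Equation 10 now says that poor forests have total posterior probability at most $e^{-5g}$. Apply the preceding test to the output of the supposed sampler. It never accepts when $\tau\ge k+\gamma g$. It accepts with probability at least $0.8(1/2-e^{-5g})$ when $\tau\le k$. Repetition gives NP = RP.

For (b), apply Lemma 3 with $c=\tau$, which includes every forest, together with Lemma 4. With probability at least $0.8$, the permuted database satisfies

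$$-11g\le\log Z-(A-L\tau)\le(d+4)g.$$

Let $G_0$ be a branching on the rigid edges in which each real spider is rooted at its center. We can compute the rational number $e^{w(G_0)}$ in polynomial time. By Equation 5 and its reverse, $A$ is within $g$ of $w(G_0)+L|E|$. Thus, with probability at least $0.8\cdot2/3>1/2$, the supposed estimate $\hat Z$ satisfies

$$-13g\le\log\hat Z-w(G_0)-L(|E|-\tau)\le(d+6)g.$$

This locates $L\tau$ in an interval of length $(d+19)g$. Under the two alternatives of the covering problem, the values of $L\tau$ differ by at least $L\gamma g\ge(d+20)g$, which leaves a margin of $g$ for rounding. A majority vote over repetitions gives NP ⊆ BPP, and hence NP = RP (Ko, 1982). ∎

## 9 Limitations of the Lower Bound

No bound that holds for all rules can have an exponent growing faster than $n$. Consider the rule that is uniform on each class. The size of a class is the product of the sizes of its trees, which is at most $3^{n/3}$. The class of the best branching is therefore within a factor $3^{n/3}$ of the best class. Likewise, $Z$ is within this factor of $\sum_Ge^{w(G)}$, which the directed matrix-tree theorem computes.

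The rule must be independent of the data. If we give each class the score of its best member on the observed database, then Edmonds' algorithm finds the best class. These scores are not marginal likelihoods, however. Whenever two members disagree on some database of $m$ cases, $\max_{G\in[F]}p(D\mid G)$ sums to more than one over the databases of that size.

Some assumption on the prior over classes is also necessary. If we exclude all disconnected forests, we can root every tree at the first variable and again use Edmonds' algorithm.

HGC also suggest designation as a repair for their structure prior, which penalizes each arc that differs from the prior network. For branchings with a balanced metric, this use need not be costly. Designate a member of each class that is closest to the prior network. That member has the highest score in its class on every database, so the best branching identifies the best class.

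Finally, our results concern the worst case, and our constant $\varepsilon$ is very small. They do not say how well local search performs on typical databases.
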